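# Factor-assisted variable clustering without autocovariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $p$ time series that fall into $K$ latent clusters once observable factors are removed. How much is lost by clustering them from the residual sample covariance matrix, which ignores the time order? For Gaussian series of length $T=p^{o(1)}$, with $K$ as large as $p^{1-c}$, we show that asymptotically nothing is lost. Our estimator sees only the range of this matrix and knows neither $K$ nor any autocorrelation. Its probability of exact recovery is within $o(1)$ of that of the best estimator given the ordered residuals, all parameters and the latent cluster paths. The idiosyncratic series may share an arbitrary autocorrelation structure or belong to finitely many hidden types. We also find the sample size needed for exact recovery, with its sharp constant, as a functional of the ratio of two spectral densities. Finally, a single series with an autocorrelation of its own can make the time order indispensable.

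## 1 Introduction

Grouping a large panel of time series is a common first step in covariance estimation and portfolio construction. Li, Qiao and Yu (2025) combine observable factors with the variable clustering model of Bunea et al. (2020):
$$
y_{it}=b_i^{\top}f_t+z_{g(i),t}+e_{it},\qquad i\in[p],\ t\in[T].\tag{1}
$$
Here $f_t\in\mathbb R^r$ is observed, $g(i)\in[K]$ is an unknown label, $z_{kt}$ is a latent cluster variable and $e_{it}$ is idiosyncratic. They regress out the factors and recover the partition $\mathcal G$ from the sample covariance matrix $\check\Sigma_u$ of the residuals. Their guarantee requires $T/\log p\to\infty$.

Shuffling the dates leaves $\check\Sigma_u$ unchanged. In their Remark 2.4, Li, Qiao and Yu therefore also define a measure based on lagged autocovariance matrices, and report that it brought no improvement in their experiments. Could a better use of the lags help? One might expect so, because the optimal classification of a series with autocorrelated noise uses a whitening filter, and a filter needs the time order.

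We show that when $p$ is much larger than $T$, the cross-section replaces the time order. Each series is a replicate of the temporal noise law. The whitening map can therefore be learned in whatever coordinates $\check\Sigma_u$ supplies. The difficulty is to learn it together with polynomially many clusters that are barely separable. The paper makes three contributions.

- First, we prove that the range of $\check\Sigma_u$ is asymptotically sufficient for exact recovery, even inside the critical window. In our proofs the series form a Gaussian mixture in $\mathbb R^T$ with unknown covariance. Linearly invariant clustering goes back to Friedman and Rubin (1967), and Davis, Díaz and Wang (2021) analyse it for two symmetric components. Chen and Zhang (2021) obtain the optimal error exponent for a known number of components. At the scale of exact recovery, their conditions require $K=o(\sqrt{\log p})$. We allow an unknown $K$ up to $p^{1-c}$ and compare success probabilities rather than exponents. Martin et al. (2026) give sufficient conditions for recovery from the sample covariance matrix in a different, network-driven model.

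- Second, for stationary series with a common noise autocorrelation, we show that the necessary and sufficient sample size is asymptotically
$$
T^*=\min_{0<\theta\le1}\frac{2\log K+\theta\log(p/K)}{\Lambda(\theta)},\qquad 
\Lambda(\theta)=\frac1{4\pi}\int_{-\pi}^{\pi}\log\Big\{1+\frac\theta2\phi(\omega)\Big\}d\omega,\tag{2}
$$
where $\phi$ is the ratio of the cluster and noise spectral densities. This size is attained in polynomial time. Bunea et al. (2020) give rates up to constants for independent observations. The sharp constants of Ndaoud (2022) and Chen and Yang (2021), refined in arXiv:2612.33677, are expressed through the smallest distance between centres. With many clusters, that distance does not determine (2). Formula (2) is instead the counterpart of the error exponent of a typical random code (Barg and Forney, 2002; Merhav, 2018), where the decoder knows the codebook. Romanov, Bendory and Ordentlich (2022) viewed mixture centres as a code in order to study their average estimation error under known spherical noise.

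- Third, we show that replication of the noise law is essential. If one series has its own spectrum, the time order can reduce the required sample size by an arbitrarily large factor.

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 discusses their limits. Proofs are in the Appendix.

We write $L=\log p$, $m=p/K$ and $\|x\|_\Omega^2=x^\top\Omega x$. Unmarked norms are Euclidean or operator norms. Limits are taken as $p\to\infty$, and "w.h.p." means with probability tending to one. Spectral densities are normalized so that standard white noise has density $1$.

## 2 Methodology

### 2.1 Model setting

Let $y_i,z_k,e_i\in\mathbb R^T$ be the sample paths, so that (1) reads $y_i=Fb_i+z_{g(i)}+e_i$. The $e_i$ are independent and follow one of two specifications.

**(a) Common autocorrelation.** $e_i\sim N(0,\sigma_i^2R_1)$, with unknown deterministic $\sigma_i$. We put $J=1$ and $\pi_1=1$.

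**(b) Hidden types.** $e_i\sim N(0,R_{j(i)})$, where the unobserved types $j(i)\in[J]$ are i.i.d. with fixed probabilities $\pi_j>0$, and $J\ge2$ is fixed.

The cluster paths are $z_k=\xi_k+\zeta_k$, where the $\xi_k$ are i.i.d. $N(0,R_z)$ and $(F,\zeta_1,\dots,\zeta_K)$ has an arbitrary joint law. The labels, the noise with its types, $\xi$ and $(F,\zeta)$ are mutually independent. The matrices $R_z,R_1,\dots,R_J$ are unknown and positive definite. We assume neither stationarity nor mixing.

**Remark 2.1.** The term $\zeta$ allows dependence between clusters. For example, a stationary Gaussian vector of cluster variables has this form whenever its spectral density matrix dominates $f_z(\omega)I_K$ for some nonzero spectral density $f_z$.

### 2.2 Estimation procedure

The inputs are $J$ and the range of $\check\Sigma_u=T^{-1}\sum_t\hat u_t\hat u_t^\top$, where the $\hat u_t\in\mathbb R^p$ are the least squares residuals. The range has dimension $n=T-r$.

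**Step 1 (coordinates).** Independently place each series in $I_1$, $I_2$ or $I_3$ with probabilities $1/L$, $1/L$ and $1-2/L$. Take a $p\times n$ matrix whose columns span the range, with rows $x_i$. Normalize it so that $|I_1|^{-1}\sum_{i\in I_1}x_ix_i^\top=I_n$ and its first $n$ rows in $I_1$ form a lower triangular matrix with positive diagonal. This determines the matrix uniquely.

**Step 2 (proposals).** Let $\mathcal O$ be the set of symmetric $n\times n$ matrices with entries in $T^{-4}\mathbb Z$ and eigenvalues in $[T^{-1},T^2]$. A pair $v=(\mu,\Omega)$ has cost
$$
d_v(x)=\|x-\mu\|_\Omega^2-\log\det\Omega .
$$
For each $(\Omega_1,\dots,\Omega_J)\in\mathcal O^J$ and each $2\le\ell\le p$, choose a list of $\ell$ pairs, with matrices from this tuple, that minimizes $\sum_{i\in I_1}\min_vd_v(x_i)$. Each $\mu$ is taken to be an average of some of these $x_i$, which loses no generality. We call these lists proposals.

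**Step 3 (validation).** For a pair $v$ in a proposal, put $\Gamma_v=d_v-\min_{v'\ne v}d_{v'}$. The *cell* of $v$ is $\{\Gamma_v<0\}$. Define
$$
N_v=\#\{i\in I_2:\Gamma_v(x_i)<0\},\qquad B_v=\#\{i\in I_2:|\Gamma_v(x_i)|\le1\}.
$$
Accept the proposal if $N_v\ge T^{10}(1+B_v)$ for every $v$. Keep a longest accepted proposal. If there is none, return a single cluster.

**Step 4 (classification).** Let $\hat\mu_v$ and $\hat W_v$ be the mean and covariance of the $x_i$, $i\in I_2$, in cell $v$. Let $\hat W$ be the average of the $\hat W_v$.

- If $J=1$, assign every series to the nearest $\hat\mu_v$ in $\|\cdot\|_{\hat W^{-1}}$.
- If $J>1$, merge cells whose means are within distance $1$ in this norm. Assign each series to the merged group with the largest value of $\sum_vN_v\,\varphi(x_i;\hat\mu_v,\hat W_v)$, where $\varphi$ is the Gaussian density.

The resulting partition is $\hat{\mathcal G}$.

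**Remark 2.2.** Step 3 selects the metric and the number of clusters together. By Gaussian isoperimetry, a cell with an almost empty boundary layer cannot cut through a Gaussian component. We therefore never need to analyse Step 2 under a wrong metric or a wrong $\ell$.

## 3 Theoretical properties

The following conditions involve a fixed constant $c_0>0$.

**Condition 1.** The matrix $F$ has fixed rank $r$, $r<T\le p^{o(1)}$ and $2\le K\le p^{1-c_0}$. The labels are i.i.d. uniform on $[K]$.

**Condition 2.** In case (a), $c_0\le\sigma_i\le1$, and for each $\epsilon>0$ the proportion of series with $\sigma_i\ge1-\epsilon$ is bounded away from zero. In case (b), $c_0R_1\preceq R_j\preceq R_1/c_0$ and $\|R_1^{-1/2}(R_j-R_{j'})R_1^{-1/2}\|_F^2\ge c_0T$ for $j\ne j'$.

**Condition 3.** $R_z\preceq R_1/c_0$, and w.h.p. $\max_k\|\zeta_k\|^2_{R_1^{-1}}\le(T+L)/c_0$.

Condition 2 scales $R_1$ to the noisiest series in case (a), and makes the types distinct in case (b). In the latter case it holds for any distinct, continuous and positive spectral densities. The condition number of $R_1$ is unrestricted. Define
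$$
\mathcal I_j(\theta)=\tfrac12\log\det\big(I_T+\tfrac\theta2R_j^{-1}R_z\big).
$$

**Theorem 1.** *Assume Conditions 1–3. Suppose that either $\zeta=0$ or*
$$
\liminf\ \min_j\{\mathcal I_j(1)-2\log K\}/\log p>0.\tag{3}
$$
*Let $\tilde{\mathcal G}$ be any estimator based on the ordered residuals, the factors, the model parameters and the paths $z_1,\dots,z_K$. Then*
$$
\mathbb P(\hat{\mathcal G}=\mathcal G)\ge\mathbb P(\tilde{\mathcal G}=\mathcal G)-o(1).
$$

Every method built on residual autocovariances is such a $\tilde{\mathcal G}$. For independent cluster paths, Theorem 1 needs no assumption on signal strength.

To locate the threshold, suppose that $\log K/\log p\to\alpha$ and $\mathcal I_j(\theta)/\log p\to\lambda_j(\theta)<\infty$ for $\theta\in[0,1]$. Put
$$
S_j=\sup_{0<\theta\le1}\frac{\lambda_j(\theta)}{2\alpha+(1-\alpha)\theta}.
$$

**Theorem 2.** *Under Conditions 1–3:*

*(i) If $\zeta=0$ and $\min_jS_j<1$, every estimator fails w.h.p., even if it knows the loadings, the other parameters and the cluster paths.*

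*(ii) In case (a), if $S_1>1$, then $\hat{\mathcal G}=\mathcal G$ w.h.p.*

*(iii) In case (b), if $\min_j\lambda_j(1)>1+\alpha$, then $\hat{\mathcal G}=\mathcal G$ w.h.p.*

**Corollary 1.** *Assume Conditions 1–3 in case (a), with $\zeta=0$. Let $R_z$ and $R_1$ come from fixed spectral densities $f_z$ and $f_1$, where $\log f_1$ is integrable and $\phi=f_z/f_1$ is bounded and nonzero. If $T/\log p\to\tau$, then $\hat{\mathcal G}$ succeeds w.h.p. for $\tau>\tau^*$, and every estimator fails w.h.p. for $\tau<\tau^*$, where*
$$
\tau^*=\inf_{0<\theta\le1}\frac{2\alpha+(1-\alpha)\theta}{\Lambda(\theta)}.
$$
*At $\alpha=0$ we have $\tau^*=1/\Lambda'(0)$. We have $\tau^*=(1+\alpha)/\Lambda(1)$ exactly when*
$$
\alpha\ge\alpha_c=\frac{\Lambda(1)-\Lambda'(1)}{\Lambda(1)+\Lambda'(1)}.
$$

**Remark 3.1.** Hold the variances fixed and compare with independent observations. Jensen's inequality gives three conclusions.

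- Autocorrelation in the noise alone lowers $\tau^*$. For AR(1) noise with coefficient $\rho$ and $\alpha=0$, the factor is $(1-\rho^2)/(1+\rho^2)$. By Theorem 1, all of this gain is available from $\check\Sigma_u$.
- Autocorrelation in the cluster variables alone raises $\tau^*$ if $\alpha>0$, and has no effect if $\alpha=0$.
- The same autocorrelation in both has no effect, even under long memory.

**Remark 3.2.** In the stationary version of case (b), define $\Lambda_j$ from $f_z/f_j$. By Theorem 2(i) and (iii), the threshold is $(1+\alpha)/\min_j\Lambda_j(1)$ whenever $\alpha$ is at least the value $\alpha_c$ of the minimizing type.

Step 2 is an exhaustive search. At the sample sizes of Corollary 1 it can be avoided.

**Theorem 3.** *In the setting of Theorem 2(ii), let $T=O(\log p)$. Then $\mathcal G$ can be recovered w.h.p. from the range of $\check\Sigma_u$ in $\exp\{O(L^2\log L)\}$ arithmetic operations. If $R_1$ comes from a fixed, unknown, continuous and positive spectral density, then $p^{O(1)}$ operations suffice when the time order is used to shorten $\mathcal O$. The exponents depend on the constants of the model.*

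The last result shows what happens when a noise law is not replicated.

**Theorem 4.** *Assume Condition 1 with $r=0$, $\alpha\in(0,1)$ and $T/\log p\to\tau\in[20,\infty)$. Let all $z_k$, and all $e_i$ with $i\ge2$, be independent standard Gaussian white noise. Let $e_1$ be an independent Gaussian series with known spectral density $1+A\,1\{|\omega|\le\pi/2\}$. If $A$ is large enough in terms of $(\alpha,\tau)$, then some estimator recovers $\mathcal G$ w.h.p., while every function of $\check\Sigma_u$ fails w.h.p.*

## 4 Discussion

Theorem 1 concerns the information in $\check\Sigma_u$. It does not say that thresholding covariance differences extracts all of it, or that lags cannot improve that particular method. Our procedure is a theoretical construction, and we have not studied it numerically.

The regime $T=p^{o(1)}$ contains the threshold for every fixed signal strength, but it excludes $T$ comparable to $p$. Non-Gaussian noise and a continuum of autocorrelation types are also outside our results. With hidden types and small $\alpha$, Theorem 1 shows that $\hat{\mathcal G}$ is optimal, but we have not computed the threshold.

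## Appendix: Proofs of the results in Section 3

The positive constants $c,C$ may change between occurrences. We use three standard facts.

**(F1)** If $Y$ is a sum of independent $[0,1]$-valued variables, each of the events $\{Y\ge2\mathbb EY+t\}$ and $\{Y\le\mathbb EY/2-t\}$ has probability at most $e^{-t}$.

**(F2)** Take $N$ independent centred Gaussian vectors in $\mathbb R^n$ with covariances $\preceq CI$, and let $n\le t\le N$. With probability at least $1-e^{-t}$, their average and their empirical second moment matrix are within $C\sqrt{t/N}$ of their expectations. This follows from a net argument and Bernstein's inequality (Vershynin, 2018, Section 4.6).

**(F3)** Let $P$ be Gaussian with covariance $\preceq CI$. If $P(A)\le1/2$ and $0<w\le1$, the $w$-neighbourhood $A^w$ satisfies $P(A^w\setminus A)\ge cwP(A)$. This follows from the isoperimetric inequality $\Phi^{-1}\{P(A^w)\}\ge\Phi^{-1}\{P(A)\}+cw$ (Borell, 1975) and the log-concavity of the normal distribution function $\Phi$.

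### A.1 Proof of Theorem 1

We assume (3) until the last paragraph of this subsection. Since $\mathcal I_j(1)\le CT$, this gives $T\ge cL$.

Condition on $(F,\zeta)$ satisfying the bound in Condition 3. Let the columns of $V$ be an orthonormal basis of the orthogonal complement of the columns of $F$. The residual path of series $i$ is equivalent to
$$
u_i=(V^\top R_1V)^{-1/2}V^\top y_i\in\mathbb R^n.
$$
Reusing the notation for the transformed objects, we have $u_i=z_{g(i)}+e_i$ and $R_1=I_n$. The new covariances are compressions of the whitened old ones to a subspace of codimension $r$. By interlacing, $\mathcal I_j$ and the squared Frobenius norms in Condition 2 change by $O(1)$.

A *component* is a pair $a=(k,j)$ of a cluster and a type. Let $a(i)$ be the component of series $i$, and put $Z=(z_1,\dots,z_K)$. Gaussian and binomial tail bounds and (F2) show that the following hold w.h.p.

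- All $z_k$ and $u_i$ lie in a centred ball $\mathcal B$ of radius $C\sqrt T$, and $\mathbb P\{u_i\notin\mathcal B\mid Z,a(i)\}\le p^{-3}$.
- Component $(k,j)$ has $\{1+O(p^{-c})\}\pi_jm/L$ members in each of $I_1$ and $I_2$.
- In each component, the $e_i$ with $i\in I_1$ have an average of norm at most $p^{-c}$, and a second moment matrix between $cI$ and $CI$.

Step 1 gives $x_i=Mu_i$, where $M$ depends only on the series in $I_1$. Their second moment matrix dominates their within-component covariance, so it lies between $cI$ and $CTI$. Hence $\|M\|\le C$ and $\|M^{-1}\|\le C\sqrt T$.

We work in the $u$-coordinates, which shifts all costs by one constant. In these coordinates every member of $\mathcal O$ has norm at most $CT^2$, and every $R_j^{-1}$ is within $CT^{-3}$ of some $\Omega_j^*\in\mathcal O$. Also $\log|\mathcal O|=O(T^2\log T)$.

Let $\mathcal Q$ be the set of densities $N(\mu,R_j)$ with $\mu\in\mathcal B$ and $j\in[J]$. For $a=(k,j)$, let $q_a$ be the density $N(z_k,R_j)$. Define
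$$
\beta(q,q')=\int\sqrt{qq'},\qquad D_i(q)=2\log\{q_{a(i)}(u_i)/q(u_i)\}.
$$
Markov's inequality for $e^{-D_i(q)/4}$ gives
$$
\mathbb P\{D_i(q)\le t\mid Z,a(i)\}\le e^{t/4}\beta(q,q_{a(i)}).\tag{A.1}
$$
In case (a) this uses $\sigma_i\le1$: with $d=z_{g(i)}-\mu$, the expectation equals $\exp(-\|d\|^2/4+\sigma_i^2\|d\|^2/8)$.

For two Gaussian densities, with $\bar R=(R_j+R_{j'})/2$,
$$
-\log\beta=\tfrac18\|\mu-\mu'\|^2_{\bar R^{-1}}+\tfrac12\log\frac{\det\bar R}{\sqrt{\det R_j\det R_{j'}}}.\tag{A.2}
$$
By Condition 2, the last term is at least $cT$ when $j\ne j'$. Fix $\gamma>0$ so small that this term exceeds $\gamma L$ and that $\mathcal I_j(1)\ge2\log K+2\gamma L$ for all $j$.

**Lemma 1.** *W.h.p., $\beta(q_a,q_{a'})\le p^{-\gamma}$ for all $a\ne a'$. For fixed $\delta\in[0,\gamma]$ and $\eta\in\mathbb R$, w.h.p. and uniformly over $q\in\mathcal Q$,*
$$
\sum_a\beta(q,q_a)1\{\beta(q,q_a)\le p^{-\delta}\}\le p^{-\delta+o(1)},\tag{A.3}
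$$
$$
\#\{i:\beta(q,q_{a(i)})\le p^{-\delta},\ D_i(q)\le\eta L\}\le p^{o(1)}(1+mp^{\eta/4-\delta}).\tag{A.4}
$$

*Proof.* For $a=(k,j)$, let $h_a=\mathbb E\sqrt{q_a}$, with the expectation taken over $\xi_k$. If $\xi_k'$ is an independent copy of $\xi_k$, then
$$
\int h_a^2=\mathbb E\exp\big(-\|\xi_k-\xi_k'\|^2_{R_j^{-1}}/8\big)=e^{-\mathcal I_j(1)}.
$$
For a fixed $q$, and for $a'=(k',j')$ with $k'\ne k$, the Cauchy–Schwarz inequality yields
$$
\mathbb E\beta(q,q_a)\le e^{-\mathcal I_j(1)/2}\le p^{-\gamma}/K,\qquad
\mathbb E\beta(q_a,q_{a'})\le e^{-\{\mathcal I_j(1)+\mathcal I_{j'}(1)\}/2}.\tag{A.5}
$$
Markov's inequality and a union bound prove the first claim for $k\ne k'$. For $k=k'$ it follows from (A.2).

Fix $q$ and group the terms of (A.3) by cluster. The groups are independent and bounded by $Jp^{-\delta}$, and their total mean is at most $Jp^{-\gamma}$. By (F1), (A.3) holds with probability at least $1-e^{-T^2}$. Given $Z$, the count in (A.4) is a sum of independent indicators. By (A.1), its mean is at most $mp^{\eta/4}$ times the sum in (A.3). So (F1) gives (A.4), with a further failure probability of $e^{-T^2}$.

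A $T^{-1/2}$-net of $\mathcal B$ has $\exp\{O(T\log T)\}$ points. Rounding $\mu$ to the net changes each $D_i(q)$ and each $\log\beta(q,q_a)$ by $O(1)$. Applying the above on the net, with thresholds $Cp^{-\delta}$ and $\eta L+C$, proves uniformity. ∎

Set $\delta=\gamma/4$, and say that $q$ is *attached* to $a$ if $\beta(q,q_a)>p^{-\delta}$. By (A.2), this forces $q$ to have the type of $a=(k,j)$ and $\|\mu-z_k\|^2_{R_j^{-1}}<8\delta L$. Distinct centres have squared distance at least $8\gamma L$ in that norm. Thus each $q$ is attached to at most one component.

Fix a small $\epsilon>0$. W.h.p., each of the following sets has at most $mp^{-c}$ members:

- **(C1)** for each $q\in\mathcal Q$, the series $i$ such that $q$ is not attached to $a(i)$ and $D_i(q)\le\delta L$;
- **(C2)** for each $q\in\mathcal Q$, the series with $D_i(q)\le-\epsilon L$;
- **(C3)** for each $a$, the members of $a$ with $D_i(q_{a'})\le\delta L$ for some $a'\ne a$.

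The first two bounds are (A.4) with parameters $(\delta,\delta)$ and $(0,-\epsilon)$. The third follows from (A.1), (A.3) with $q=q_a$, and (F1).

**Lemma 2.** *W.h.p., the proposal with tuple $(\Omega_1^*,\dots,\Omega_J^*)$ and length $JK$ is accepted.*

*Proof.* Identify the pair $(\mu,\Omega_j^*)$ with $q=N(\mu,R_j)$. Its cost at $u_i$ equals $D_i(q)+O(T^{-2})$ plus a term that does not depend on the pair.

Call $a=(k,j)$ *good* if the proposal contains a pair of type $j$ with $\|\mu-z_k\|^2\le1/T$, and choose one such pair as its representative. Representatives are distinct, and that of $a$ satisfies $|D_i(q)-D_i(q_a)|\le C$ for all $i$. We show that every component is good.

Suppose that $b\ge1$ components are bad. Then exactly $b$ pairs are not representatives; call them *spare*. Replace them by the pairs $(z_k,\Omega_j^*)$ of the bad components. Let $\Delta_i$ be the old minimal cost of series $i$ minus the new one. Optimality gives $\sum_{i\in I_1}\Delta_i\le0$, and $|\Delta_i|\le CT$ for every $i$.

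Let $s_a$ be the number of spare pairs attached to $a$. Call $a$ *affected* if it is bad or $s_a\ge1$. There are at most $2b$ affected components. Set aside the series in (C1) or (C2) for some spare pair, and those in (C3) for some affected component. They number at most $4bmp^{-c}$. Every other member $i$ of a component $a$ falls under one of four cases.

1. If $a$ is unaffected, the old minimizer is a representative. Hence $\Delta_i\ge0$.
2. If $a$ is bad and $s_a=0$, every old pair has $D_i\ge\delta L-C$. Hence $\Delta_i\ge H:=\delta L/2$.
3. If $a$ is bad and exactly one spare pair $q$ is attached to it, then $\Delta_i\ge\min\{D_i(q),H\}-CT^{-2}$.
4. In every remaining case, $\Delta_i\ge-2\epsilon L$.

In case 3, write $D_i(q)=h+w_i$, where
$$
h=\|\mu-z_k\|^2_{R_j^{-1}}\in[c/T,16H],\qquad w_i=2e_i^\top R_j^{-1}(z_k-\mu).
$$
Over the members of $a$ in $I_1$, the average of $w_i$ is $o(h)$ and that of $w_i^2$ is at most $Ch$. Moreover,
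$$
\min(h+w_i,H)\ge\min(h,H/2)+w_i-w_i^2/(2H).
$$
Since $\min(h,H/2)\ge h/32$, the bound in case 3 averages at least $c/T$ over the component.

Let $b_2,b_3,b_4$ count the components in cases 2, 3 and 4. Counting attachments gives $(b-b_2)+b_4\le\sum_as_a\le b$. Thus $b_4\le b_2$ and $b\le2b_2+b_3$. Charging $CT$ for each series set aside, we obtain
$$
\sum_{i\in I_1}\Delta_i\ge\frac mL\Big(c\delta Lb_2+\frac{cb_3}T-C\epsilon Lb_4\Big)-CTbmp^{-c}.
$$
The constants in the bracket do not depend on $\epsilon$. For small $\epsilon$ and large $p$, the right side is positive because $T=p^{o(1)}$. This is a contradiction.

So the proposal consists of the representatives. Let $v$ represent $a$. A member of $a$ outside (C3) has $\Gamma_v<-1$. A non-member outside (C1) for $q=q_a$ has $\Gamma_v>1$. Therefore $N_v\ge cm/L$ and $B_v\le2mp^{-c}$, and the proposal is accepted. ∎

Let $\psi_{ik}$ be the density of $u_i$ given $Z$ and $g(i)=k$.

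**Lemma 3.** *W.h.p., Step 4 has $K$ groups, which can be numbered so that its decision rule $\hat k$ satisfies*
$$
\psi_{i,\hat k(u)}(u)\ge e^{-\kappa}\max_k\psi_{ik}(u)\quad\text{for all }i\in[p],\ u\in\mathcal B,\qquad\kappa=CT^{-2}.\tag{A.6}
$$

*Proof.* Condition on $Z$, the split, all labels and types, and the series in $I_1$. The proposals are now fixed, and they contain $\exp\{O(T^2\log T)\}$ pairs in total. The $u_i$, $i\in I_2$, are independent with Gaussian laws $P_i$.

Fix a pair $v$ with cell $A_v$. The function $\Gamma_v$ is $CT^{5/2}$-Lipschitz on $2\mathcal B$. Apply (F3) with $w=T^{-3}$ to the less likely of $A_v$ and its complement. This gives
$$
P_i(|\Gamma_v|\le1)\ge cT^{-3}\min\{P_i(A_v),1-P_i(A_v)\}-p^{-3}.
$$
Say that $v$ *owns* the set $O_v=\{i\in I_2:P_i(A_v)>1/2\}$. The minimum above is the probability that $1\{u_i\in A_v\}\ne1\{i\in O_v\}$. Use both parts of (F1) with $t=T^3$, and a union bound. W.h.p., every pair in every accepted proposal satisfies
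$$
\#\big(O_v\,\triangle\,\{i\in I_2:u_i\in A_v\}\big)\le CT^6(1+B_v)\le CT^{-4}N_v.\tag{A.7}
$$
In particular $|O_v|\ge T^{10}/2$. By (F2) with $t=T^3$, the first two empirical moments of the noise on all such sets are within $CT^{-7/2}$ of their expectations.

Two cells of a proposal cannot own members of the same component. In case (b), these members have the same law and the cells are disjoint. In case (a), cells are convex, and a convex set of $P_i$-measure above $1/2$ contains the centre of symmetry $z_{g(i)}$.

An accepted proposal therefore has length at most $JK$. By Lemma 2, the selected one has length exactly $JK$. Each of its cells then owns members of exactly one component $(k,j)$, and this correspondence is a bijection.

By (A.7), $\|\hat\mu_v-z_k\|\le CT^{-7/2}$. In case (a), each $\hat W_v$, and hence $\hat W$, is within $CT^{-3}$ of $sI$ for some $s\in[c_0^2,1]$. Squared distances on $\mathcal B$ are thus correct up to a common factor and an error $CT^{-2}$, which gives (A.6).

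In case (b), $O_v$ is the whole component within $I_2$. Hence $\|\hat W_v-R_j\|\le CT^{-3}$ and $N_v=\{1+O(T^{-4})\}\pi_jm/L$. Distinct centres are at least $c\sqrt L$ apart, so exactly the cells of a common cluster are merged. On $\mathcal B$, the score of group $k$ is $(m/L)\psi_{ik}\exp\{O(T^{-2})\}$, which again gives (A.6). ∎

It remains to compare $\hat{\mathcal G}$ with $\tilde{\mathcal G}$. Given $Z$, the Bayes error for the label of series $i$ is
$$
\varepsilon_i=\frac1K\int\Big(\sum_k\psi_{ik}-\max_k\psi_{ik}\Big).
$$
Put $\Pi=\prod_{i\in I_3}(1-\varepsilon_i)$ and $E=\sum_{i\le p}\varepsilon_i$. Reveal the labels in $I_1\cup I_2$ to $\tilde{\mathcal G}$. W.h.p. every label occurs there, and then a correct partition determines the remaining labels. The series are independent given $Z$, so
$$
\mathbb P(\tilde{\mathcal G}=\mathcal G)\le\mathbb E\Pi+o(1).\tag{A.8}
$$

The event $\mathcal E$ in Lemma 3 and the rule $\hat k$ do not depend on the series in $I_3$. Let $k^*$ maximize $\psi_{ik}$. On $\mathcal E$, for $i\in I_3$, the error probability of $\hat k$ exceeds $\varepsilon_i$ by
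$$
\frac1K\int(\psi_{ik^*}-\psi_{i\hat k})\le\frac{e^\kappa-1}K\int\psi_{i\hat k}1\{\hat k\ne k^*\}+p^{-3}\le(e^\kappa-1)\varepsilon_i+p^{-3}.
$$
On $\mathcal E$, a series in $I_1\cup I_2$ is misclassified only if $u_i\notin\mathcal B$ or
$$
\max_{l\ne g(i)}\psi_{il}(u_i)\ge e^{-\kappa}\psi_{i,g(i)}(u_i).
$$
Splitting according to whether $g(i)=k^*(u_i)$ shows that the last event has probability at most $(1+e^\kappa)\varepsilon_i\le3\varepsilon_i$. Averaging over the split gives
$$
\mathbb P(\hat{\mathcal G}=\mathcal G\mid Z)\ge\mathbb E(\Pi\mid Z)-\mathbb P(\mathcal E^c\mid Z)-(e^\kappa-1+6/L)E-o(1).
$$
If $E\le\sqrt L$, the term containing $E$ is $o(1)$. If $E>\sqrt L$, then $\mathbb E(\Pi\mid Z)\le e^{-\sqrt L/2}=o(1)$. With (A.8), this proves the theorem under (3).

Finally, let $\zeta=0$. Every subsequence has a further subsequence along which one of two things happens. Either (3) holds, or $\log K/L\to\alpha$ and $\mathcal I_j/L\to\lambda_j$ for some $j$ with $\lambda_j(1)\le2\alpha$. In the second case $S_j<1$. The proof of Theorem 2(i) below uses only this type, and gives $\mathbb P(\tilde{\mathcal G}=\mathcal G)\to0$. ∎

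### A.2 Proof of Theorem 2

**Parts (ii) and (iii).** Both hypotheses imply (3). By Theorem 1, it suffices to exhibit a successful rule that knows $Z$ and the parameters.

For (ii), choose $\theta$ with $\lambda_1(\theta)>2\alpha+(1-\alpha)\theta$. Given $Z$, (A.1) bounds the expected number of members of cluster $k$ with $D_i(q_l)\le\rho L$ by $mp^{\rho/4}e^{-\|z_k-z_l\|^2/8}$. As in Gallager (1968), we use $\min(1,x)\le x^\theta$. For small $\rho>0$,
$$
\mathbb P\{D_i(q_l)\le\rho L\text{ for some }i\text{ and }l\ne g(i)\}\le K^2(mp^{\rho/4})^\theta e^{-\mathcal I_1(\theta)}\to0.\tag{A.9}
$$
Here the shift $\zeta_k-\zeta_l$ can only decrease the Gaussian expectation. So the nearest-centre rule succeeds.

For (iii), assign each series to the cluster of the component that maximizes $q_a(u_i)$. By (A.1) and (A.5), the expected number of errors is at most $pKJ\exp\{-\min_j\mathcal I_j(1)\}\to0$.

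**Part (i).** Fix $j$ with $S_j<1$. In case (b), let $\mathcal H$ consist of half of the series of type $j$. In case (a), let it consist of half of those with $\sigma_i\ge1-\epsilon$. In that case, write their noise as a $N(0,(1-\epsilon)^2R_1)$ vector plus an independent remainder, and reveal the remainder. By concavity, this multiplies $\mathcal I_1$ by at most $(1-\epsilon)^{-2}$. For small $\epsilon$, the hypothesis therefore holds for every subsequential limit.

Reveal also the loadings, $Z$, the types and the labels outside $\mathcal H$. After a linear change of coordinates, for $i\in\mathcal H$,
$$
u_i\sim N(z_{g(i)},I),\qquad z_k\sim N\{0,\operatorname{diag}(\phi_1,\dots,\phi_T)\},\qquad0<\phi_t\le C.
$$
As in (A.8), the nearest-centre rule on $\mathcal H$ is optimal up to $o(1)$. Condition on the labels, each of which occurs at least $cm$ times in $\mathcal H$ w.h.p. We show that w.h.p. some series in $\mathcal H$ is closer to a wrong centre than to its own.

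Drop the index $j$. Since $\sum_t\phi_t\le C\mathcal I(1)=O(L)$, we have $\mathcal I''=O(L)$. Thus $\lambda$ is continuously differentiable and $\mathcal I'/L\to\lambda'$ on $[0,1]$.

*The case $\alpha=0$.* Here $S=\lambda'(0)$. The variable $\|z_1-z_2\|^2/8$ has mean $\mathcal I'(0)$ and variance $O(L)$, so it equals $\{S+o_{\mathbb P}(1)\}L$. Given $Z$, each of $p^{1-o(1)}$ members of cluster 1 independently prefers $z_2$ with probability $\Phi(-\|z_1-z_2\|/2)=p^{-S-o_{\mathbb P}(1)}$. An error therefore occurs w.h.p.

*The case $\alpha>0$.* Put $a_\theta=\lambda(\theta)-\theta\lambda'(\theta)$ and $b_\theta=\lambda'(\theta)$. If $a_1<2\alpha$, take $\theta=1$. Otherwise let $\theta_0$ be the first point at which $a_{\theta_0}=2\alpha$. Then $S<1$ gives $b_{\theta_0}<1-\alpha$, and we take $\theta$ slightly below $\theta_0$. In both cases
$$
a_\theta<2\alpha,\qquad a_\theta+b_\theta<1+\alpha,\qquad\text{and either }\theta=1\text{ or }b_\theta<1-\alpha.\tag{A.10}
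$$

Let $P$ be the law of $(z,z',u)=(z_k,z_l,u_i)$ when $g(i)=k\ne l$. Define a law $Q$ by tilting $(z,z')$ with $e^{-\theta\|z-z'\|^2/8}$ and then drawing $u\sim N\{(z+z')/2,I\}$. For a subset $\mathcal J$ of the three variables, let $\ell_{\mathcal J}=\log(dQ_{\mathcal J}/dP_{\mathcal J})$ and $\mathrm{KL}_{\mathcal J}=\mathbb E_Q\ell_{\mathcal J}$. We claim that
$$
\mathrm{KL}_{\mathcal J}\le\log n_{\mathcal J}-cL,\tag{A.11}
$$
where $n_{\mathcal J}=K,K,K^2,p,pK$ for $\mathcal J=z,\ z',\ zz',\ zu,\ zz'u$, respectively.

Direct calculation gives
$$
\mathrm{KL}_{zz'}=\mathcal I(\theta)-\theta\mathcal I'(\theta),\qquad
\mathrm{KL}_{zz'u}=\mathrm{KL}_{zz'}+\mathcal I'(\theta).
$$
Since $P_{zz'}$ is a product law, $\mathrm{KL}_z=\mathrm{KL}_{z'}\le\mathrm{KL}_{zz'}/2$. By (A.10), this proves four of the five bounds.

For the fifth, the chain rule gives $\mathrm{KL}_{zu}=\mathrm{KL}_z+\mathcal I'(\theta)-I_Q(z';u\mid z)$, where $I_Q$ is mutual information. If $b_\theta<1-\alpha$, we may drop the last term. If $\theta=1$, put $s_t=\phi_t/2$. Then $\operatorname{var}_Q(z_t'\mid z_t)=4s_t/(2+s_t)$, and
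$$
I_Q(z';u\mid z)=\frac12\sum_t\log\frac{2+2s_t}{2+s_t}\ge\sum_t\frac{s_t}{4(1+s_t)}=\frac{\mathcal I'(1)}2.
$$
Hence $\mathrm{KL}_{zu}\le\mathcal I(1)/2\le(1+\alpha)L/2$ for large $p$. This proves (A.11).

Under $P$, the variables $z_t/\sqrt{\phi_t}$, $z_t'/\sqrt{\phi_t}$ and $u_t-z_t$ are independent standard normals. Under $Q$, they are centred Gaussian, independent over $t$, with bounded variances. So the eigenvalues $\nu$ of the covariance of $Q_{\mathcal J}$ relative to that of $P_{\mathcal J}$ are bounded above, and
$$
\operatorname{var}_Q(\ell_{\mathcal J})=\tfrac12\sum(\nu-1)^2\le C\sum(\nu-1-\log\nu)=O(L).
$$
Let $\mathcal T$ be the event that $\|u-z'\|<\|u-z\|$ and that $\ell_{\mathcal J}\le\mathrm{KL}_{\mathcal J}+L^{3/4}$ for all five $\mathcal J$. Symmetry and Chebyshev's inequality give $Q(\mathcal T)\to1/2$.

Let $k$ range over one half of $[K]$, $l$ over the other half, and $i$ over $\lfloor cm\rfloor$ members of cluster $k$ in $\mathcal H$. Put $Y_{kli}=(1_{\mathcal T}\,dQ/dP)(z_k,z_l,u_i)$, which has mean $Q(\mathcal T)$. Triples with no variable in common are independent. Two triples that share exactly the variables $\mathcal J$ are conditionally independent given them, and
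$$
\mathbb E(Y_{kli}\mid\mathcal J)\le e^{\ell_{\mathcal J}}1\{\ell_{\mathcal J}\le\mathrm{KL}_{\mathcal J}+L^{3/4}\}.
$$
The expectation of the product of their $Y$'s is thus at most $\exp(\mathrm{KL}_{\mathcal J}+L^{3/4})=o(n_{\mathcal J})$. Such pairs form a fraction $O(1/n_{\mathcal J})$ of all pairs of triples. The average of the $Y_{kli}$ therefore has variance $o(1)$ and is positive w.h.p. So $\mathcal T$ occurs for some triple, and that series is misclassified. ∎

**Proof of Corollary 1.** Szegő's theorem (Grenander and Szegő, 1958) states that the $T\times T$ Toeplitz matrix $R$ of an integrable $f\ge0$ with integrable logarithm satisfies $T^{-1}\log\det R\to(2\pi)^{-1}\int\log f$. Applying it to $f_1+\theta f_z/2$ and to $f_1$ gives $\lambda_1=\tau\Lambda$. Hence $S_1=\tau/\tau^*$.

The value at $\alpha=0$ follows from concavity. The derivative of the ratio defining $\tau^*$ has the sign of $(1-\alpha)\Lambda(\theta)-\{2\alpha+(1-\alpha)\theta\}\Lambda'(\theta)$, which is strictly increasing in $\theta$. The minimum is at $\theta=1$ exactly when this expression is nonpositive there, that is, when $\alpha\ge\alpha_c$. ∎

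### A.3 Proof of Theorem 3

We replace Step 2 by an add-and-delete search of the kind used for facility location (Arya et al., 2004). For a large constant $s$, let $\mathcal P$ be the set of averages of $s$ series from $I_1$. For each $\Omega\in\mathcal O$, $\nu\in[p]$ and $h\in[T]$, start from a singleton $\mathcal C\subset\mathcal P$. Add or delete one point as long as this lowers
$$
\sum_{i\in I_1}\min_{\mu\in\mathcal C}\|x_i-\mu\|_\Omega^2+\nu|\mathcal C|
$$
by at least $1$. Propose a maximal subset of $\mathcal C$ that is $h$-separated in $\|\cdot\|_\Omega$, if it has at least two points.

The objective starts below $p^{1+o(1)}$ w.h.p., so we may cap the search at $p^2$ moves. The total cost is $|\mathcal O|p^{O(s)}$. The proof of Lemma 3 applies to these proposals, provided that one of length $K$ is accepted. Exact recovery then follows from (A.6) and (A.9).

Take $\Omega$ with $\|\Omega-I\|=o(1)$ in the $u$-coordinates, so that squared distances on $\mathcal B$ are distorted by $o(L)$. Write $D_i(\mu)$ for $D_i\{N(\mu,I)\}$. Since $T=O(L)$, moving $\mu$ by $t\sqrt L$ changes $D_i(\mu)$ by at most $C_1tL$. Choose a small $t_1>0$, and then $t_2\in(0,t_1)$ with $C_1t_2\le t_1^2/16$. Take $s$ so large that, w.h.p., $\mathcal P$ contains for each $k$ a point with $D_i\le t_2^2L/32$ on all of cluster $k$.

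By (A.4), there is $c_1>0$ such that, for $t\in\{t_1,t_2\}$ and every $\mu\in\mathcal B$,
$$
\#\{i:\|z_{g(i)}-\mu\|\ge t\sqrt L,\ D_i(\mu)\le t^2L/8\}\le mp^{-c_1}.\tag{A.12}
$$
We may assume $c_1<c_0$. Take $\nu=\lceil mp^{-c_1/2}\rceil$ and consider the final $\mathcal C$. Call cluster $k$ *found* if $\mathcal C$ has a point within $t_2\sqrt L$ of $z_k$. Call a point of $\mathcal C$ *stray* if it is farther than $t_1\sqrt L$ from every found centre. Let $b$ count the unfound clusters and $b'$ the stray points.

No deletion helps, so each point is the nearest one for at least $c\nu/T$ series. By (A.12) with $t=t_1$, only $o(\nu/T)$ of the series choosing a given stray point come from found clusters. Hence $b'\nu/T\le Cbm$.

No addition helps, so all but $O(\nu)$ of the members in $I_1$ of an unfound cluster have $D_i(\mu)\le t_2^2L/8$ for some $\mu\in\mathcal C$. For small $t_1$, (A.9) forces this $\mu$ to be stray. By (A.12) with $t=t_2$, we get $bm/L\le Cb'mp^{-c_1}$.

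Together these give $b\le CLTp^{-c_1/2}b$, so $b=b'=0$. Centres are at least $\sqrt{8\gamma L}$ apart. For small $t_1$, thinning with $h=\lceil\sqrt{2\gamma L}\rceil$ therefore leaves exactly one point within $t_1\sqrt L$ of each centre. By (A.9), the cells reproduce the clusters and every $B_v$ is zero. This proposal is accepted, which proves the first claim.

For the second claim, use $x_i=V^\top y_i$. Let $\mathcal O$ consist of the matrices $(V^\top RV)^{-1}$, where $R$ is symmetric Toeplitz with bandwidth at most $\sqrt L$, entries in $L^{-1}\mathbb Z$ and eigenvalues in $[1/L,L]$. There are $p^{o(1)}$ of these, and their norms in the $u$-coordinates are $O(L)$. The Fejér means of a continuous spectral density converge uniformly, so one such $R$ satisfies $\|R-R_1\|=o(1)$. The preceding argument applies. ∎

### A.4 Proof of Theorem 4

For the series $i\ge2$, we have $\lambda(1)=(\tau/2)\log(3/2)>2$. Theorem 2(ii) recovers their partition, and the cluster averages estimate every $z_k$ to within $p^{-c}$.

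Project onto the eigenvectors of $\operatorname{cov}(e_1)$ with eigenvalue at most $2$. Toeplitz eigenvalues are asymptotically distributed as the values of the spectral density (Grenander and Szegő, 1958). For $A>1$, the projection therefore has rank $\{1/2+o(1)\}T$. If $d$ is a projected difference of centres, then
$$
\mathbb P(\|d\|^2+2d^\top e_1\le1\mid d)\le Ce^{-\|d\|^2/16}.
$$
The nearest projected average thus misclassifies series 1 with probability at most $CK(5/4)^{-\{1/4+o(1)\}T}+o(1)$. This tends to zero because $\tau\ge20$.

For the converse, let $O$ be an independent, uniformly distributed $T\times T$ orthogonal matrix. Replacing every $y_i$ by $Oy_i$ leaves $\check\Sigma_u$ unchanged. Give the estimator these rotated paths, all $Oz_k$, and all labels except $g(1)$. The vector $Oe_1$ is spherically symmetric and independent of the rotated centres and of the other rotated series.

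Put $v=1+A/2$ and $\rho_\pm=\{(1\pm\epsilon)vT\}^{1/2}$. W.h.p., $\|e_1\|\in[\rho_-,\rho_+]$ and $\max_k\|z_k\|\le2\sqrt T$. The variable $\|e_1\|^2$ is a sum of independent $\chi_1^2$ variables with weights at least $1$, so its density is at most $1/2$. Outside the ball of radius $\rho_-$, the density of $Oe_1$ is therefore at most $v$ divided by the volume of that ball.

The $K$ decision regions for $g(1)$ are disjoint, and on the above event $\|Oy_1\|\le\rho_++2\sqrt T$. The probability of identifying $g(1)$ is thus at most
$$
\frac vK\Big(\frac{\rho_++2\sqrt T}{\rho_-}\Big)^T+o(1).
$$
For small $\epsilon$ and large $A$, the ratio in parentheses is a constant below $e^{\alpha/\tau}$, and the bound tends to zero. ∎
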